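# The Exact Trade-off Between Subspace and Parameter Accuracy in Incremental Transfer Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transfer identification uses a known similar system to choose among the linear models consistent with a short, noise-free input–state record. The chosen model may be farther from the true system than the similar system was. We determine by how much, over all deterministic data-consistent estimators. Let $L>0$ be the spectral norm of the similar system's matrix $[A_S\ B_S]$. An estimator that, for every true system, multiplies the subspace gap by at most $\alpha\ge1$ and the parameter error by at most $\beta\ge1$ exists if and only if $\beta\sqrt{\alpha^2-1}\ge L$. As the mismatch between the systems tends to zero, the boundary becomes $\operatorname{arcosh}\alpha+\operatorname{arcosh}\beta=\frac12\log(1+L^2)$. When each model is instead compared with its predecessor, for every true system, there is a threshold at $\alpha^2=1+L^2/(1+L^2)$. From the threshold upward, $\beta$ can be independent of the dimensions. Below it, a one-state example forces $\beta$ to grow exponentially with the number of inputs.

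## 1 Introduction

A linear system with $n$ states and $m$ inputs is not determined by fewer than $n+m$ transitions. A similar system can stand in for the missing data, both in identification [2] and in stabilization [3]. Mukesh and Chakraborty [1] gave a geometric version of this idea for noise-free data. They represent a system by the subspace of its transitions, and complete the observed transitions with the part of the similar subspace orthogonal to them. The largest principal angle to the true system then never increases. They bound the parameter error in terms of this angle [1, Theorem 9], but observe that the two distances can rank models differently [1, Example 6].

Each distance has its own methods. Least-change updates, which project onto the consistent models, never increase the parameter error [4]. On the Grassmannian, the greedy step of Zhang and Balzano [5] is the one-sample case of the construction in [1], and related updates are used for online identification in [6]. We know of no earlier result on how well one estimator can control both distances.

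This article answers that question for deterministic estimators that fit the data exactly. With $L$ as in the abstract, we derive the following:

1. The exact set of attainable factors relative to the similar system, when the true system is unrestricted (Theorem 1).
2. A sharp threshold for factors between consecutive models, in the worst case over similar systems with given $L$ and $n+m$ (Theorem 2).
3. The exact mismatch below which the construction of [1] always yields a state-space model (Theorem 3). The existence claim [1, Theorem 8] fails without such a restriction.
4. The exact trade-off in the limit of small mismatch (Theorem 4). In particular, the method of [1] can multiply the parameter error by more than $L/2$, however close the two systems are.

The upper bounds in the first two results use a lemma on pairs of real quadratic forms. Its one-dimensional case is a form of Yuan's lemma [7], and our proof adapts the canonical-form and pairing argument that Li and Sze [8] gave for Hermitian forms.

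## 2 Problem Setup

We write $|\cdot|$ for the Euclidean norm, $P_{\mathcal A}$ for the orthogonal projector onto $\mathcal A$, and $(v,y)$ for a stacked column vector.

### 2.1 True and similar system

The true system is
$$x(k+1)=A_Tx(k)+B_Tu(k),\qquad x(k)\in\mathbb R^n,\quad u(k)\in\mathbb R^m,\quad n,m\ge1 .$$
Put $\Lambda=n+m$ and $\Theta_T=[A_T\ B_T]$. The similar system $\Theta_S=[A_S\ B_S]\neq0$ is known. Define
$$L=\|\Theta_S\|_2,\qquad \kappa=\sqrt{1+L^2},\qquad W=I+\Theta_S^\top\Theta_S .$$
Since $\Lambda>n$, there are orthonormal $\nu_0,\nu_1\in\mathbb R^\Lambda$ and a unit $y\in\mathbb R^n$ with
$$\Theta_S\nu_0=0,\qquad \Theta_S\nu_1=Ly,\qquad \Theta_S^\top y=L\nu_1 .$$

### 2.2 Data subspaces

The $i$th regressor is $z_i=(x(i-1),u(i-1))$, and the $i$th transition is $h_i=(z_i,x(i))$. Let $\mathcal Z_i$ and $\mathcal T_i$ be the spans of the first $i$ regressors and transitions. They have equal dimension, and both are $\{0\}$ for $i=0$. The consistent models form the affine space
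$$\Sigma_i=\{\Theta:\ \Theta z_k=x(k),\ 1\le k\le i\}.$$

### 2.3 Problem formulation and preliminaries

**Definition 1 (Distance between subspaces [9]).** For $\dim\mathcal A\le\dim\mathcal B$, the largest principal angle $d(\mathcal A,\mathcal B)\in[0,\pi/2]$ is given by $\sin d(\mathcal A,\mathcal B)=\|P_{\mathcal B^\perp}P_{\mathcal A}\|_2$.

For equal dimensions, $d$ is symmetric and is unchanged by passing to orthogonal complements. Let $\mathcal G(\Theta)=\{(v,\Theta v):v\in\mathbb R^\Lambda\}$ and $\mathcal S=\mathcal G(\Theta_S)$. The *gap* between two models is
$$\gamma(\Theta,\Theta'):=\sin d(\mathcal G(\Theta),\mathcal G(\Theta'))=\big\|(I+\Theta\Theta^\top)^{-1/2}(\Theta'-\Theta)(I+\Theta'^\top\Theta')^{-1/2}\big\|_2. \tag{1}$$
The formula follows by orthonormalizing the bases $\begin{bmatrix}-\Theta^\top\\ I\end{bmatrix}$ of $\mathcal G(\Theta)^\perp$ and $\begin{bmatrix}I\\ \Theta'\end{bmatrix}$ of $\mathcal G(\Theta')$. The construction of [1] is
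$$\mathcal H_i=\mathcal T_i+(\mathcal T_i^\perp\cap\mathcal S). \tag{2}$$

**Definition 2 (Estimator and factors).** An *estimator* is any map assigning a model $\Theta_i\in\Sigma_i$ to each record of length $i$, with $\Theta_0=\Theta_S$. It may depend on $\Theta_S$ and need not be linear or continuous. For $\alpha,\beta\ge1$ and $j<i$, consider
$$\gamma(\Theta_i,\Theta_T)\le\alpha\,\gamma(\Theta_j,\Theta_T), \tag{3}$$
$$\|\Theta_i-\Theta_T\|_F\le\beta\,\|\Theta_j-\Theta_T\|_F. \tag{4}$$
The estimator has *transfer factors* $(\alpha,\beta)$ if both hold with $j=0$ for every true system, initial state, input and time $i$. It has *step factors* $(\alpha,\beta)$ if the same is true with $j=i-1$.

**Problem 1.** Determine which transfer factors and step factors are attainable.

Throughout, $a=\sqrt{\alpha^2-1}$.

### 2.4 From state-space models to subspace representations

Every member of $\Sigma_i$ generates the same record. A guarantee for all true systems therefore gives (3) and (4) for all $\Theta_T\in\Sigma_i$, with $\Theta_i$ and $\Theta_j$ fixed.

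The graphs of these models are dense among the $\Lambda$-dimensional subspaces containing $\mathcal T_i$. Indeed, complete a basis of $\mathcal T_i$ to $\Lambda$ vectors. The determinant of their first $\Lambda$ rows is a nonzero polynomial in the added vectors. By continuity, (3) then holds with $\mathcal G(\Theta_T)$ replaced by any $\Lambda$-dimensional $\mathcal T\supseteq\mathcal T_i$.

## 3 Incremental Models

Fix $j<i$ and $\Theta_j\in\Sigma_j$, and put $g(v)=(v,\Theta_jv)$. For $k\in\{j,i\}$, define the quadratic forms
$$p_k(v)=\operatorname{dist}(v,\mathcal Z_k)^2,\qquad q_k(v)=\operatorname{dist}(g(v),\mathcal T_k)^2 .$$
Projecting onto the first block shows that $p_k\le q_k$.

Let $\mathcal V$ be a complement of $\mathcal Z_i$ in $\mathbb R^\Lambda$. The *completion of $\Theta_j$ along $\mathcal V$* is the unique $\Theta_i\in\Sigma_i$ that agrees with $\Theta_j$ on $\mathcal V$. Its graph is $\mathcal T_i+g(\mathcal V)$.

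The first two lemmas below serve to construct estimators, and the last two constrain every estimator. All four are proved in the Appendix.

**Lemma 1.** Let $\Theta_i$ be this completion and let $\Theta_T\in\Sigma_i$. If $q_j\le\alpha^2q_i$ on $\mathcal V$, then (3) holds. If $p_j\le\beta^2p_i$ on $\mathcal V$, then (4) holds.

**Lemma 2.** Let $Q,R$ be quadratic forms on a finite-dimensional real space. Suppose each convex combination of them is nonnegative on some $k$-dimensional subspace. Then both are nonnegative on a common $k$-dimensional subspace.

The hypothesis of Lemma 2 holds if there are subspaces $\mathcal V_1,\mathcal V_2$ of dimension at least $k$ such that
$$Q\ge0\text{ on }\mathcal V_1,\qquad R\ge0\text{ on }\mathcal V_2,\qquad Q+a^2R\ge0\text{ on each}. \tag{5}$$
This is because every convex combination of $Q$ and $R$ is a nonnegative combination of $Q+a^2R$ and one of $Q,R$.

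**Lemma 3.** In a Euclidean space, let $\mathcal K$ be an affine subspace, $s$ a point, $\hat k\in\mathcal K$ and $\beta\ge1$. If $|\hat k-k|\le\beta|s-k|$ for all $k\in\mathcal K$, then $|\hat k-s|\le\beta\operatorname{dist}(s,\mathcal K)$.

**Lemma 4.** Let $\mathcal A,\widehat{\mathcal H}$ have dimension $\Lambda$, let $\mathcal D\subseteq\widehat{\mathcal H}$, and let $r=d(\mathcal D,\mathcal A)<\pi/2$. Suppose that
$$\sin d(\widehat{\mathcal H},\mathcal T)\le\alpha\sin d(\mathcal A,\mathcal T)$$
for every $\Lambda$-dimensional $\mathcal T\supseteq\mathcal D$. Then, with $\mathcal H=\mathcal D+(\mathcal D^\perp\cap\mathcal A)$,
$$\sin d(\widehat{\mathcal H},\mathcal A)\le\alpha\sin r,\qquad \sin d(\widehat{\mathcal H},\mathcal H)\le a\tan r .$$

### 3.1 Factors relative to the similar system

**Theorem 1 (Exact trade-off).** Let $\alpha,\beta\ge1$. For every similar system, an estimator with transfer factors $(\alpha,\beta)$ exists if and only if
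$$\beta\sqrt{\alpha^2-1}\ \ge\ L .$$

**Proof.** *Sufficiency.* Take $j=0$, so that $p_0(v)=|v|^2$ and $q_0(v)=v^\top Wv$. Put
$$Q=\alpha^2q_i-q_0,\qquad R=\beta^2p_i-p_0,\qquad k=\Lambda-\dim\mathcal Z_i .$$
We verify (5) on the subspaces used by the geometric and the least-change methods, respectively:
$$\mathcal V_1=\{v:\ (v,\Theta_Sv)\perp\mathcal T_i\},\qquad \mathcal V_2=\mathcal Z_i^\perp . \tag{6}$$
Both have dimension at least $k$.

On $\mathcal V_1$ we have $q_i=q_0$. Hence $Q=a^2q_0\ge0$ and $Q+a^2R\ge a^2(q_0-p_0)\ge0$.

On $\mathcal V_2$ we have $q_i\ge p_i=p_0$ and $q_0\le(1+L^2)p_0$. Hence $R=(\beta^2-1)p_0\ge0$ and
$$Q+a^2R\ge(a^2-L^2)p_0+a^2(\beta^2-1)p_0=(a^2\beta^2-L^2)p_0\ge0 .$$

Lemma 2 gives a $k$-dimensional $\mathcal V$, depending only on $\Theta_S$ and the data, on which $Q,R\ge0$. Since $R<0$ on $\mathcal Z_i\setminus\{0\}$, this subspace is a complement of $\mathcal Z_i$. By Lemma 1, the completion of $\Theta_S$ along $\mathcal V$ has the required factors.

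*Necessity.* For $\rho>0$, consider the record $h_1=(\nu_0,\rho y)$, generated by $\Theta_S+\rho y\nu_0^\top$. We have
$$\operatorname{dist}(h_1,\mathcal S)=|(I+\Theta_S\Theta_S^\top)^{-1/2}\rho y|=\rho/\kappa ,$$
so $\sin d(\mathcal T_1,\mathcal S)\le1/\kappa<1$. Section 2.4 and Lemmas 3 and 4 give
$$\|\Theta_1-\Theta_S\|_F\le\beta\rho,\qquad \gamma(\Theta_1,\Theta_S)\le\alpha/\kappa . \tag{7}$$

Put $\theta=\Theta_1^\top y$. Consistency gives $\nu_0^\top\theta=\rho$, and (7) gives $|\theta|\le L+\beta\rho$. The vector $(\theta,-y)$ is orthogonal to $\mathcal G(\Theta_1)$. Along a sequence $\rho\to\infty$, its normalization converges to some $(v,0)$ with $|v|=1$ and $\nu_0^\top v\ge1/\beta$.

By (7), $|P_{\mathcal S}(v,0)|\le\alpha/\kappa$. Since $W\nu_0=\nu_0$ and $W\preceq\kappa^2I$,
$$\frac{\alpha^2}{\kappa^2}\ge v^\top W^{-1}v\ge(\nu_0^\top v)^2+\frac{1-(\nu_0^\top v)^2}{\kappa^2}\ge\frac{1+L^2/\beta^2}{\kappa^2}.$$
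This says $a\beta\ge L$. ∎

The attainable set thus depends on the similar system only through $L$, whatever the dimensions.

**Remark 1.** If $\Theta_S$ is controllable, necessity persists when only controllable true systems with $\gamma(\Theta_S,\Theta_T)<1$ are admitted. The latter condition is Assumption 2 of [1]. These systems are the points where a certain polynomial is nonzero, and $\Theta_S$ is one of them. They are therefore dense in $\Sigma_1$ for all but finitely many $\rho$. The proof does use large parameter mismatch; small mismatch is treated in Section 5.

### 3.2 Factors under increasing data availability

Step factors measure how close an estimator comes to monotone convergence. Put
$$\alpha_c=\sqrt{1+\frac{L^2}{1+L^2}}<\sqrt2 .$$
For $1<\alpha\le\alpha_c$, define $\kappa_k>0$ by
$$\kappa_k^2=\frac1{1-a^2}+a^{-2k}\Big(1+L^2-\frac1{1-a^2}\Big).$$
Then $\kappa_0=\kappa$ and
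$$a^2\kappa_{k+1}^2=\kappa_k^2-1. \tag{8}$$
The bracket vanishes at $\alpha=\alpha_c$ and is positive below it. The sequence is therefore constant at $\alpha_c$ and increases exponentially for $\alpha<\alpha_c$.

**Theorem 2 (Threshold for near-monotonic convergence).** Let $1<\alpha\le\alpha_c$.

(i) Every similar system admits an estimator with step factors $(\alpha,\alpha\kappa_{\Lambda-1})$. In particular, $(\alpha_c,\sqrt{1+2L^2})$ is attainable in all dimensions.

(ii) If $n=1$ and $A_S=0$, every estimator with step factors $(\alpha,\beta)$ has $\beta\ge\kappa_{\Lambda-1}$.

**Proof.** (i) We maintain the invariant
$$\operatorname{dist}\big((v,\Theta_jv),\mathcal T_j\big)\le\kappa_k\operatorname{dist}(v,\mathcal Z_j)\quad\text{for all }v,\qquad k=\dim\mathcal Z_j. \tag{9}$$
It holds for $j=0$. Let $i=j+1$. If $\mathcal Z_i=\mathcal Z_j$, keep the model. If $\mathcal Z_i=\mathbb R^\Lambda$, the only consistent model is $\Theta_T$.

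Otherwise $\dim\mathcal Z_i=k+1\le\Lambda-1$. On $\mathcal Z_j^\perp$, consider
$$Q=\alpha^2q_i-q_j,\qquad R=\kappa_{k+1}^2p_i-q_i .$$
By (8),
$$Q+a^2R=q_i-q_j+(\kappa_k^2-1)p_i .$$

Let $t$ span $\mathcal T_i\cap\mathcal T_j^\perp$. On $\mathcal V_1=\{v\in\mathcal Z_j^\perp:g(v)\perp t\}$ we have $q_i=q_j$, so $Q$ and $Q+a^2R$ are nonnegative. On $\mathcal V_2=\mathcal Z_i^\perp$, the invariant gives $p_i\le q_i\le q_j\le\kappa_k^2p_i$. Since $\kappa_{k+1}\ge\kappa_k$, both $R$ and $Q+a^2R$ are nonnegative there.

By (5) and Lemma 2, there is a subspace $\mathcal V\subseteq\mathcal Z_j^\perp$ of dimension $\Lambda-k-1$ on which
$$|v|^2=p_j(v)\le q_j(v)\le\alpha^2q_i(v)\le\alpha^2\kappa_{k+1}^2p_i(v).$$
Hence $\mathcal V$ is a complement of $\mathcal Z_i$. By Lemma 1, the completion $\Theta_i$ along $\mathcal V$ has factors $(\alpha,\alpha\kappa_{k+1})$ at this step.

The new invariant holds on $\mathcal V$ because $R\ge0$ there. Adding a vector of $\mathcal Z_i$ to $v$ changes neither side of it, so it holds everywhere.

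(ii) Write the row $\Theta_j$ as a column $\theta_j$, and let $e_1$ be the state direction. We build records with $\dim\mathcal Z_j=j$ and $z_1=e_1$. For such a record, split $\theta_j=\theta_j^\parallel+\theta_j^\perp$ along $\mathcal Z_j\oplus\mathcal Z_j^\perp$ and put
$$N_j=(\theta_j,-1),\qquad c_j=\sqrt{1+|\theta_j^\parallel|^2},\qquad K_j=|N_j|/c_j .$$
Then $N_j$ spans $\mathcal G(\Theta_j)^\perp$, $|\theta_j^\perp|/|N_j|=\sqrt{1-K_j^{-2}}$, and $K_0=\kappa$.

Suppose $j\le\Lambda-2$ and $K_j>1$. Choose a unit $z$ orthogonal to $\mathcal Z_j$ and to $\theta_j^\perp$. For $j=0$, take $z_1=z=e_1$, which is allowed because $A_S=0$. For $j\ge1$, the state component of $z$ is zero, so an input realizes the regressor $z_{j+1}=x(j)e_1+z$.

Extend the record using the true system $\theta_j+\rho z$, which is consistent with the past. Then
$$\theta_{j+1}^\parallel=\theta_j^\parallel+\rho z,\qquad c_{j+1}\ge\rho .$$
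The vector $(\theta_j^\perp,0)$ is orthogonal to $\mathcal T_{j+1}$ and lies at distance $c_j$ from $N_j$. Hence $\sin d(\mathcal T_{j+1},\mathcal G(\Theta_j))\le1/K_j$, and Lemma 4 gives $\gamma(\Theta_{j+1},\Theta_j)\le\alpha/K_j$.

This gap is the sine of the angle between $N_j$ and $N_{j+1}$. As $N_j^\top N_{j+1}=c_j^2+(\theta_j^\perp)^\top\theta_{j+1}^\perp$, we obtain
$$1-\frac{\alpha^2}{K_j^2}\le\Big(\frac{c_j}{\rho}+\sqrt{1-K_j^{-2}}\sqrt{1-K_{j+1}^{-2}}\Big)^2 .$$
Also, Lemma 3 gives $|\theta_{j+1}-\theta_j|\le\beta\rho$, so $K_{j+1}\le\beta+|N_j|/\rho$. Letting $\rho\to\infty$ in these two inequalities yields
$$\frac{K_j^2-1}{a^2}\le\liminf_{\rho\to\infty}K_{j+1}^2\le\beta^2. \tag{10}$$

By (8), the first inequality in (10), and induction, for every $j\le\Lambda-2$ and $\varepsilon>0$ some record has $K_j>\max(1,\kappa_j-\varepsilon)$. Apply (10) with $j=\Lambda-2$ and let $\varepsilon\to0$. ∎

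In this range of $\alpha$, the theorem determines the best $\beta$ within a factor $\sqrt2$, in the worst case over similar systems with given $L$ and $\Lambda$. Below $\alpha_c$ that value is exponential in $\Lambda$, although the corresponding transfer factor $L/a$ is dimension-free.

## 4 From Subspace Representations to State-Space Models

Theorem 1 excludes $\alpha=1$, yet the subspaces (2) never increase the angle. The explanation is that they need not be graphs.

**Example 1.** Let $\Theta_S=[1\ \ 3]$ and $\Theta_T=[-1\ \ 3]$. All systems within distance 2 of $\Theta_S$ are controllable. Also $\det(I+\Theta_T^\top\Theta_S)=9\ne0$, so Assumption 2 of [1] holds. Take $x(0)=1$, $u(0)=0$ and $u(1)=1$, so that $\dim\mathcal T_i=i$ for $i=1,2$. Then
$$\mathcal H_1=\operatorname{span}\{(1,0,-1),(1,0,1)\}.$$
A model with this graph would need both $A=-1$ and $A=1$. Hence [1, Theorem 8] needs a quantitative hypothesis on the mismatch. □

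**Theorem 3 (Existence radius and rigidity).** Let $\delta_*=L+1/L$ if $L\le1$, and $\delta_*=2$ otherwise.

(i) If $\|\Theta_T-\Theta_S\|_2<\delta_*$, every $\mathcal H_i$ is the graph of a model, and that model satisfies (3) with $\alpha=1$, $j=0$. For some true system with $\|\Theta_T-\Theta_S\|_F=\delta_*$ and some record, $\mathcal H_1$ is not a graph.

(ii) Let $d(\mathcal T_i,\mathcal S)<\pi/2$. If $\Theta_i\in\Sigma_i$ satisfies (3) with $\alpha=1$, $j=0$ for all $\Theta_T\in\Sigma_i$, then $\mathcal G(\Theta_i)=\mathcal H_i$. No estimator has this property on all records, even if (4) is dropped.

**Proof.** (i) Take $\mathcal V_1$ from (6). Suppose a unit $z$ lies in $\mathcal V_1\cap\mathcal Z_i$, and put $s=|\Theta_Sz|$. Orthogonality of $(z,\Theta_Sz)$ and $(z,\Theta_Tz)$ reads
$$1+s^2+(\Theta_Sz)^\top(\Theta_T-\Theta_S)z=0 .$$
Thus $0<s\le L$ and $\|\Theta_T-\Theta_S\|_2\ge s+1/s\ge\delta_*$. Below $\delta_*$, therefore, $\mathcal V_1$ is a complement of $\mathcal Z_i$, and $\mathcal H_i$ is the graph of the completion along it. Lemma 1 applies with $\alpha=1$.

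Conversely, take any unit $z$ with $s=|\Theta_Sz|>0$ as the first regressor, and set
$$\Theta_T=\Theta_S-(1+s^{-2})\Theta_Szz^\top .$$
The mismatch is $s+1/s$, and $h_1=(z,-s^{-2}\Theta_Sz)$ is orthogonal to $(z,\Theta_Sz)$. These two distinct vectors lie in $\mathcal H_1$ and have the same first block, so $\mathcal H_1$ is not a graph. A suitable $z\in\operatorname{span}\{\nu_0,\nu_1\}$ gives $s=\min(1,L)$.

(ii) The first claim is Lemma 4 with $a=0$. For the second, use the record just constructed with $z=(\nu_0+\nu_1)/\sqrt2$. Its transition is not orthogonal to $(\nu_0,0)\in\mathcal S$, so $d(\mathcal T_1,\mathcal S)<\pi/2$. The first claim would then make $\mathcal H_1$ a graph. ∎

## 5 Convergence of Parameters under Small Mismatch

The conflict remains when the two systems are arbitrarily close. For $w\in[0,1]$, put $W_w=I+w\Theta_S^\top\Theta_S$. The *weighted estimator* completes $\Theta_S$ along the $W_w$-orthogonal complement of $\mathcal Z_i$. It is a weighted least-change update in the sense of [4]; the next theorem shows that this family of weights is optimal in the limit. Define
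$$\alpha_w=\cosh\Big(\tfrac12\log\frac{1+L^2}{1+wL^2}\Big),\qquad \beta_w=\cosh\Big(\tfrac12\log(1+wL^2)\Big).$$

**Theorem 4 (Trade-off for small mismatch).**

(i) Suppose that, for some $\delta>0$, an estimator satisfies (3) and (4) with $(j,i)=(0,1)$ whenever $\|\Theta_T-\Theta_S\|_F\le\delta$. Then
$$\operatorname{arcosh}\alpha+\operatorname{arcosh}\beta\ \ge\ \log\kappa. \tag{11}$$

(ii) For all $j<i$, the weighted estimator satisfies (4) with $\beta=\beta_w$. If $\|\Theta_T-\Theta_S\|_2\le\delta<1/\alpha_w$, it also satisfies (3) with $\alpha=\alpha_w/(1-\alpha_w\delta)$.

The pairs $(\alpha_w,\beta_w)$ trace the whole curve of equality in (11). That curve is therefore the exact boundary as $\delta\to0$.

**Proof.** (i) Write $\beta=\cosh b$ with $b\ge0$. We may assume $c:=\log\kappa-b>0$. Put $\zeta=(1,e^{-b})$ and $\mathcal K=\{f\in\mathbb R^2:\zeta^\top f=1\}$. Consider the record
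$$z_1=\nu_0+e^{-b}\nu_1,\qquad x(1)=\Theta_Sz_1+\varepsilon y .$$
For $f\in\mathcal K$, let $D_f=y(f_1\nu_0+f_2\nu_1)^\top$. The system $\Theta_S+\varepsilon D_f$ generates this record and lies in the $\delta$-ball for small $\varepsilon$.

By (4) for one fixed $f$, the matrices $(\Theta_1-\Theta_S)/\varepsilon$ stay bounded. Let $D$ be their limit along a sequence $\varepsilon\downarrow0$. By consistency, $\hat f=(y^\top D\nu_0,\ y^\top D\nu_1)$ lies in $\mathcal K$.

Divide (3) and (4) by $\varepsilon$ and pass to the limit using (1). With $J=(I+\Theta_S\Theta_S^\top)^{-1/2}$, every $f\in\mathcal K$ satisfies
$$\|D-D_f\|_F\le\beta|f|,\qquad \|J(D-D_f)W^{-1/2}\|_2\le\alpha\|JD_fW^{-1/2}\|_2 .$$
Compress the matrices on the left sides by $y^\top(\cdot)[\nu_0\ \nu_1]$, and use $Jy=y/\kappa$. With $E=\operatorname{diag}(1,1/\kappa)$, this gives
$$|\hat f-f|\le\beta|f|,\qquad |E(\hat f-f)|\le\alpha|Ef| .$$
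Lemma 3, applied to the lines $\mathcal K$ and $E\mathcal K$ with $s=0$, yields
$$\cos\angle(\hat f,\zeta)\ge1/\beta,\qquad \cos\angle(E\hat f,E^{-1}\zeta)\ge1/\alpha .$$

The angle between $(1,e^{-t})$ and $(1,e^{t})$ has cosine $1/\cosh t$. The first inequality thus forces $\hat f_1>0$ and $\hat f_2/\hat f_1\le e^b$. Hence $E\hat f$ has slope at most $e^{-c}$, whereas $E^{-1}\zeta=(1,e^c)$. The second inequality now gives $\alpha\ge\cosh c$, which is (11).

(ii) We use Wielandt's inequality [10, Section 7.4] in the following form. Suppose the ratio of two inner-product norms varies by a factor of at most $C$. Then nonzero vectors $v,z$ orthogonal in one norm make an angle with sine at least $2C/(1+C^2)$ in the other. In that other norm,
$$\max(\|v\|,\|z\|)\le\cosh(\log C)\,\|v-z\| .$$

Let $\mathcal V$ be the $W_w$-orthogonal complement of $\mathcal Z_i$, and let $v\in\mathcal V$, $z\in\mathcal Z_i$. Write $|v|_W^2=v^\top Wv$. Comparing $W_w$ with $I$, and then with $W$, gives
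$$|v|\le\beta_w|v-z|,\qquad \max(|v|_W,|z|_W)\le\alpha_w|v-z|_W .$$
Under the mismatch assumption, it follows that
$$|(v,\Theta_Sv)-(z,\Theta_Tz)|\ge|v-z|_W-\delta|z|\ge\frac{1-\alpha_w\delta}{\alpha_w}|v|_W .$$

The complements decrease with time, so $\Theta_j$ agrees with $\Theta_S$ on $\mathcal V$. Thus $\Theta_i$ is also the completion of $\Theta_j$ along $\mathcal V$. On $\mathcal V$ we have $p_j(v)\le|v|^2$ and $q_j(v)\le|v|_W^2$. Minimizing the displayed distances over $z$ gives the hypotheses of Lemma 1. ∎

On balls of radius below $\delta_*$, the method of [1] has $\alpha=1$. By (11), its parameter factor on every such ball is at least $(\kappa+\kappa^{-1})/2>L/2$. More generally, (11) implies $\alpha\beta\ge\kappa/4$ for every estimator and every $\delta>0$.

## 6 Numerical Implementation

The weighted estimator has a rank-one update. Let $v$ be the component of $z_i$ that is $W_w$-orthogonal to $\mathcal Z_{i-1}$. Keep the model if $v=0$, and otherwise set
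$$\Theta_i=\Theta_{i-1}+\frac{(x(i)-\Theta_{i-1}z_i)\,v^\top W_w}{v^\top W_wv}.$$
With a stored $W_w$-orthogonal basis, each step costs $O(\Lambda^2)$ operations. The balanced weight $w=1/(1+\kappa)$ gives $\alpha_w=\beta_w=\frac12(\kappa^{1/2}+\kappa^{-1/2})$.

## 7 Illustrative Example

Let $\Theta_S=[0\ \ 100]$. Experiment 1 uses $\Theta_T=[\varepsilon\ \ 100]$ and $z_1=(1,0.01)$. Experiment 2 uses $\Theta_T=[0\ \ 100+\varepsilon]$ and $z_1=(1,1)$.

To first order in $\varepsilon$, the method of [1] is the weighted estimator with $w=1$. By (1), an error $\varepsilon[f_1\ f_2]$ has gap proportional to $|(f_1,f_2/\kappa)|$ to the same order. The table gives the limiting ratios of new to initial error, as (gap, parameter).

| Estimator | Experiment 1 | Experiment 2 | Worst case as $\delta\to0$ |
|---|---|---|---|
| Geometric [1] | (0.71, **50**) | (0.010, 0.00014) | (1, 50) |
| Least change, $w=0$ | (0.00014, 0.010) | (**50**, 0.71) | (50, 1) |
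| Balanced weight | (0.014, 0.99) | (0.99, 0.014) | (5.05, 5.05) |

By Theorem 4, no estimator improves both worst-case entries of any row.

## 8 Conclusion and Future Work

For a nonzero similar system, no deterministic data-consistent estimator is monotone in both the subspace gap and the parameter error. We found the exact cost of controlling both, for unrestricted true systems and in the limit of small mismatch. For consecutive models, we located the threshold below which the worst-case cost is exponential in the dimension. The exact boundary at a fixed finite mismatch remains open, as do the extensions to noisy data and randomized estimators.

## A Appendix

### A.1 Proof of Lemma 1

Let $\mathcal T=\mathcal G(\Theta_T)$. Write a unit vector of $\mathcal G(\Theta_i)$ as $h=t+g(v)$, with $t\in\mathcal T_i$ and $v\in\mathcal V$. Then $q_i(v)\le1$. Since $t\in\mathcal T$ and $\mathcal T_j\subseteq\mathcal T\cap\mathcal G(\Theta_j)$,
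$$\operatorname{dist}(h,\mathcal T)=\operatorname{dist}\big(g(v)-P_{\mathcal T_j}g(v),\mathcal T\big)\le\gamma(\Theta_j,\Theta_T)\sqrt{q_j(v)}\le\alpha\,\gamma(\Theta_j,\Theta_T).$$
This proves (3).

Let $\Pi$ project onto $\mathcal V$ along $\mathcal Z_i$. As $\Theta_j-\Theta_T$ vanishes on $\mathcal Z_j$,
$$\Theta_i-\Theta_T=(\Theta_j-\Theta_T)P_{\mathcal Z_j^\perp}\Pi .$$
For every $z$, we have $|P_{\mathcal Z_j^\perp}\Pi z|^2=p_j(\Pi z)\le\beta^2p_i(\Pi z)=\beta^2p_i(z)\le\beta^2|z|^2$. This proves (4). ∎

### A.2 Proof of Lemma 2

Identify forms with symmetric matrices, and put $Q_t=(1-t)Q+tR$. Add $\varepsilon I$ to both forms, and then perturb each generically by less than $\varepsilon$. By compactness of the Grassmannian, it suffices to treat these perturbed forms. We may thus assume that every $Q_t$, $t\in[0,1]$, has at least $k$ positive eigenvalues, that $Q$ and $R$ are invertible, and that $Q^{-1}R$ has simple eigenvalues.

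Eigenvectors for distinct eigenvalues satisfy $e^\top Qe'=e^\top Re'=0$, without conjugation. The real space therefore splits into lines and planes that are mutually orthogonal for both forms. Both forms are nondegenerate on each piece.

A plane belongs to a nonreal eigenvalue $\mu$ and its conjugate. Normalize the eigenvector by $e^\top Qe=1$. For $v=\zeta e+\bar\zeta\bar e$ with $\zeta\in\mathbb C$,
$$Q(v)=2\operatorname{Re}\zeta^2,\qquad R(v)=2\operatorname{Re}(\mu\zeta^2).$$
Every $Q_t$ has exactly one positive eigenvalue on this plane. Since $\mu$ is not real, some $v$ makes both forms positive.

Select one such vector from each plane, and one vector from each line on which both forms are positive. Suppose $\ell\ge1$ further vectors are needed to reach $k$. Lines on which both forms are negative contribute no positive eigenvalue to any $Q_t$. The remaining lines have generators $v_l$ or $v'_l$, scaled and ordered so that
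$$Q_t(v_l)=s_l-t,\quad s_1\ge s_2\ge\cdots,\qquad Q_t(v'_l)=t-s'_l,\quad s'_1\le s'_2\le\cdots,$$
with all $s_l,s'_l\in(0,1)$.

By Sylvester's law of inertia, at least $\ell$ of these values are positive for every $t\in[0,1]$. Taking $t=0$ and $t=1$ shows that each list has at least $\ell$ members. If $s_l\le s'_{\ell+1-l}$ for some $l\le\ell$, then at $t=s_l$ at most $(l-1)+(\ell-l)<\ell$ values are positive, a contradiction. Hence, for all $t$,
$$Q_t(v_l+v'_{\ell+1-l})=s_l-s'_{\ell+1-l}>0,\qquad l=1,\dots,\ell .$$
Select these $\ell$ sums as well. The selected vectors are positive and mutually orthogonal for both forms, so their span contains the required subspace. ∎

### A.3 Proof of Lemma 3

Let $k_0$ be the projection of $s$ onto $\mathcal K$. Put $\rho=|s-k_0|$ and $e=\hat k-k_0$. The claim is clear if $e=0$. Otherwise take $k=k_0-\rho^2e/|e|^2$. The hypothesis becomes
$$\frac{|e|^2+\rho^2}{|e|}\le\beta\,\frac{\rho\sqrt{|e|^2+\rho^2}}{|e|}.$$
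Therefore $|\hat k-s|=\sqrt{|e|^2+\rho^2}\le\beta\rho$. ∎

### A.4 Proof of Lemma 4

Since $r<\pi/2$, we have $\mathcal D\cap\mathcal A^\perp=\{0\}$. Hence $\dim(\mathcal D^\perp\cap\mathcal A)=\Lambda-\dim\mathcal D$ and $\dim\mathcal H=\Lambda$, as in [1, Theorem 1].

For a unit $s\in\mathcal A^\perp$, the vector $s'=P_{\mathcal D^\perp}s$ lies in $\mathcal H^\perp$ and has norm at least $\cos r$. If $\mathcal T\supseteq\mathcal D$ has dimension $\Lambda$, then $P_{\mathcal T^\perp}s=P_{\mathcal T^\perp}s'$. Consequently
$$\cos d(\mathcal A,\mathcal T)\ge\cos r\,\cos d(\mathcal H,\mathcal T). \tag{12}$$

Put $\xi=d(\widehat{\mathcal H},\mathcal H)$. We claim that
$$1-\cos^2r\cos^2\xi\le\alpha^2\sin^2r. \tag{13}$$
This is clear for $\xi=0$. Otherwise, let $h\in\widehat{\mathcal H}$ be a unit vector farthest from $\mathcal H$. It is orthogonal to $\mathcal D$, since removing a component in $\mathcal D$ does not change its distance from $\mathcal H$. Thus
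$$h=e\cos\xi+f\sin\xi$$
with unit vectors $e\in\mathcal H\cap\mathcal D^\perp$ and $f\in\mathcal H^\perp$.

For $\tau\ge0$, let $\mathcal T=(\mathcal H\cap e^\perp)+\operatorname{span}\{e-\tau f\}$. This subspace contains $\mathcal D$, and $\tan d(\mathcal H,\mathcal T)=\tau$. A direct computation and (12) give, respectively,
$$\operatorname{dist}(h,\mathcal T)^2=\frac{(\tau\cos\xi+\sin\xi)^2}{1+\tau^2},\qquad \sin^2d(\mathcal A,\mathcal T)\le\frac{\tau^2+\sin^2r}{1+\tau^2}.$$
The hypothesis therefore implies $(\tau\cos\xi+\sin\xi)^2\le\alpha^2(\tau^2+\sin^2r)$. Taking $\tau=\sin^2r\cot\xi$ and cancelling a positive factor gives
$$\sin^2r\cos^2\xi+\sin^2\xi\le\alpha^2\sin^2r,$$
which is (13).

The first conclusion follows from (13) and from (12) with $\mathcal T=\widehat{\mathcal H}$. For the second, rewrite (13) as $\cos^2r\sin^2\xi\le a^2\sin^2r$. ∎
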